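\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{definition}{Definition}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\sys}{\mathcal{L}}
\newcommand{\rnn}{\mathcal{R}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\eps}{\epsilon}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\ind}[1]{\mathbf{1}_{\{#1\}}}
\DeclareMathOperator{\capa}{cap}

\title{One Switching Neuron per Bit: Metric Entropy Limits on Recurrent Neural Network Approximation of Time-Varying Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hutter, G\"ul, and B\"olcskei showed that ReLU recurrent neural networks (RNNs) realize periodically time-varying linear systems with a number of neurons proportional to the period. They also showed that RNNs describe time-invariant systems of exponentially decaying memory with a number of bits that matches the metric entropy $\E(\eps)$ of that class. We ask how many neurons it takes to follow a time-varying system forever when there is no period. The answer is the same metric entropy, now counted in neurons. Call a neuron switching if it is operated on both sides of its kink. Under arbitrary time variation, $(1+o(1))\E(\eps)$ switching neurons are necessary and sufficient, and $(2+o(1))\E(\eps)$ neurons suffice in total. If the Doppler shifts lie in a compact set $\Omega$ and error is measured in the peak norm, the optimal number of switching neurons is $(|\Omega|+o(1))\E(\eps)$, which is the metric entropy per unit time of the class. In the energy norm this law fails: the optimal number is $o(\E(\eps))$ if and only if $\Omega$ has logarithmic capacity zero.
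\end{abstract}

\section{Introduction}

A recurrent neural network (RNN) applies the same map in every time step. It can nevertheless act as a time-varying system, because part of its hidden state can serve as a clock. Hutter, G\"ul, and B\"olcskei \cite{HGB} used this to realize every linear system with $D$ delays and time variation of period $F$ by an RNN with $DF+2D+F$ neurons. The quantitative half of their paper concerns linear time-invariant (LTI) systems. It shows that quantized RNNs attain the metric entropy $\E(\eps)$ of the LTI systems with exponentially decaying impulse response, and it leaves a corresponding theory for time-varying systems open.

On an unbounded time horizon, a class of aperiodically varying systems generally has infinite metric entropy, so bits cannot be counted. The size of the construction in \cite{HGB} also diverges with $F$. One can still ask whether a network of fixed size follows every such system for all time, and how many neurons this takes. We distinguish neurons that act as affine maps from \emph{switching} neurons, which use the nonlinearity. LTI systems need no switching neurons.

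Our first central result is that $\E(\eps)$ is, asymptotically, the price of time variation. Systems whose impulse response may change arbitrarily from one instant to the next require $(1+o(1))\E(\eps)$ switching neurons, and this number suffices (Theorem \ref{thm:full}). The optimal total number of neurons lies between $(1-o(1))\E(\eps)$ and $(2+o(1))\E(\eps)$.

Our second central theme is the effect of confining the Doppler shifts to a compact set $\Omega$. The metric entropy per unit time is then $(|\Omega|+o(1))\E(\eps)$, in both the peak norm and the energy norm. In the peak norm, RNNs attain this rate with one switching neuron per bit (Theorem \ref{thm:peak}). In the energy norm they do not in general. There, the number of switching neurons is $o(\E(\eps))$ precisely when $\Omega$ has logarithmic capacity zero (Theorem \ref{thm:energy}). The middle-thirds Cantor set separates the two norms.

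All results concern representation with real-valued weights. Unbounded precision cannot be avoided, since the class of arbitrarily varying systems contains uncountably many systems that are a fixed distance apart.

Previous work on the entropy optimality of RNNs treats time-invariant systems, linear \cite{HGB,HAB} or nonlinear \cite{PHB}, and builds on \cite{ZO}. The closest lower bound we know of is due to Abadie, Hutter, and B\"olcskei \cite{AHB}. They show that the functions computed by an RNN in $t$ steps have metric entropy $O(t)$, with a constant depending on the network size and on a bound on the weights. We obtain one bit per switching neuron and time step, without any bound on the weights. Our proof uses sign-pattern counting \cite{Warren,GJ}, which was applied to RNNs in \cite{KS}.

The constructions also borrow known ideas. Storing an infinite sequence in a real weight goes back to \cite{SS}. We use iterated tent maps as in \cite{Tel,Yar}, digit extraction as in \cite{BHLM}, shifted quantizers as in \cite{LSYZ}, coded matrix products in the spirit of \cite{HA}, and multicoset sampling \cite{VB}. That measure counts the degrees of freedom of band-limited signals is classical \cite{KT,Landau}, and the role of capacity in their linear prediction is known as well, see \cite{BGT}.

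\paragraph{Outline of the paper} The rest of this section fixes the setting. Section \ref{sec:lower} proves the entropy lower bound. Section \ref{sec:full} matches it for arbitrary time variation. Sections \ref{sec:peak} and \ref{sec:energy} treat Doppler-limited systems in the peak and the energy norm. Appendices \ref{app:band} and \ref{app:nets} contain auxiliary results.

\paragraph{Notation} We write $\T=\R/\Z$, $\ee(\nu)=e^{2\pi i\nu}$, and $\rho(v)=\max\{v,0\}$. The Lebesgue measure of $\Omega\subseteq\T$ is $|\Omega|$, and $\capa\Omega$ is the logarithmic capacity of $\ee(\Omega)\subset\mathbb{C}$. The unit impulse at time $u$ is $\delta_u$. Cubes are closed and parallel to the axes. The symbol $\log$ denotes the natural logarithm, and
\[
L:=\log(1/\eps).
\]
Unless stated otherwise, asymptotics refer to $\eps\to0$, and $\eps$ is taken sufficiently small. Implied constants may depend on the system class and on an auxiliary parameter $\delta$. The exceptions are $O(\delta L)$ and $O(\delta L^2)$, whose constants do not depend on $\delta$.

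\subsection{Recurrent Neural Networks and Switching Neurons}

\begin{definition}[RNN \cite{HGB}]
An RNN with hidden state dimension $m$ and $n$ neurons maps a real sequence $x$ to $y=\rnn x$ according to
\[
\begin{pmatrix}y[t]\\ h[t]\end{pmatrix}
=A_2\,\rho\left(A_1\begin{pmatrix}x[t]\\ h[t-1]\end{pmatrix}+b_1\right)+b_2,\quad t\ge0,\qquad h[-1]=0,
\]
where $A_1\in\R^{n\times(m+1)}$, $A_2\in\R^{(m+1)\times n}$, $b_1\in\R^n$, and $b_2\in\R^{m+1}$. The $n$ arguments of $\rho$ are called preactivations.
\end{definition}

Throughout, $p\in\{2,\infty\}$. An input is \emph{admissible} if $x[t]=0$ for $t<0$ and $\|x\|_p\le1$.

\begin{definition}[Switching neuron]
A neuron is switching if its preactivation takes both a positive and a negative value as $t\ge0$ and the admissible input vary.
\end{definition}

On admissible inputs, every other neuron acts either always as the identity or always as zero.

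\subsection{Doppler-Limited Systems}

For a smooth function $\varphi(\nu)=\sum_j c_j\ee(j\nu)$ and a bounded sequence $f$ on $\Z$, put $(\varphi(S)f)[t]=\sum_jc_jf[t+j]$. We say that $f$ has \emph{spectrum in $\Omega$} if $\varphi(S)f=0$ whenever $\varphi$ vanishes in a neighborhood of $\Omega$.

Fix $a,b>0$ and a nonempty compact set $\Omega=-\Omega\subseteq\T$. The class $\V(\Omega)$ consists of the systems
\[
(\sys x)[t]=\sum_{\tau\ge0}k[t,\tau]\,x[t-\tau]
\]
whose real kernel satisfies $|k[t,\tau]|\le ae^{-b\tau}$ for all $t\in\Z$, and for which every $k[\cdot,\tau]$ has spectrum in $\Omega$. The last condition says that the spreading function is supported on Doppler shifts in $\Omega$. The class $\V(\{0\})$ is the LTI class $\mathcal{C}(a,b)$ of \cite{HGB}, while $\V(\T)$ allows arbitrary time variation.

We measure error by
\[
d_p(\sys,\rnn)=\sup_{x\text{ admissible}}\|\sys x-\rnn x\|_p .
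\]
For two LTI systems, $d_2$ is the $\mathcal{H}^\infty$-distance used in \cite{HGB}. For any two linear systems, Young's inequality gives
\begin{equation}\label{eq:young}
d_p(\sys,\widetilde\sys)\le\sum_{\tau\ge0}\sup_t|k[t,\tau]-\widetilde k[t,\tau]|.
\end{equation}
In particular, discarding all delays $\tau\ge D$ costs at most $\eps/2$, where from now on
\[
D:=\left\lceil\frac1b\log\frac{2a}{\eps(1-e^{-b})}\right\rceil=O(L).
\]

\begin{definition}[Optimal network size]
Let $s_p(\eps,\Omega)$ be the least $s$ for which there are $m,n$ such that every $\sys\in\V(\Omega)$ satisfies $d_p(\sys,\rnn)\le\eps$ for some RNN with hidden state dimension $m$ and $n$ neurons, at most $s$ of them switching. Let $n_p(\eps,\Omega)$ be the least $n$ for which this holds for some $m$ and $s$.
\end{definition}

Finally, $\E(\eps)$ denotes the metric entropy of the \emph{time-invariant} class, that is, the binary logarithm of the $\eps$-covering number of $\V(\{0\})$ under $d_2$. By \cite[Corollary 3.4]{HAB}, which corrects the constant quoted in \cite{HGB}, we have $\E(\eps)=\frac{\log_2e}{2b}L^2+O(L\log L)$. Hence
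\begin{equation}\label{eq:bits}
\sum_{\tau<D}\ell_\tau=\E(\eps)+O(L\log L),\qquad\text{where }\ell_\tau:=\max\{L-b\tau,0\}\log_2e .
\end{equation}

\section{An Entropy Limit on the Number of Switching Neurons}\label{sec:lower}

Different inputs may produce different activation patterns, so it is not evident that $s$ switching neurons can supply only $s$ bits of a kernel per time step. We show that, once the pattern under the zero input is known, only polynomially many possibilities remain for the responses to impulses.

\begin{lemma}[A switching neuron supplies one bit per time step]\label{lem:count}
Fix $m,n,s,\eps$. To each RNN with hidden state dimension $m$, $n$ neurons, and at most $s$ switching neurons, associate the array
\[
Y=\big((\rnn\delta_u)[u+\tau]\big)_{0\le u<T,\;0\le\tau<D}.
\]
As $T\to\infty$, those arrays whose entries are bounded by $a+\eps$ in modulus can be covered by $2^{sT}T^{O(1)}$ cubes of side $\eps$. The implied constant depends on $m,n,\eps$, but not on $T$.
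\end{lemma}

\begin{proof}
Run the RNN on the zero input. At each time $0\le t<T$, label each neuron ``identity'' or ``zero'' according to its action, using a constant label for each non-switching neuron. At most $3^n2^{sT}$ labelings arise. Fix one of them, and let $\theta\in\R^W$ list the entries of $A_1,A_2,b_1,b_2$.

The input $\delta_u$ vanishes before time $u$, so the fixed labeling is correct for it before that time. For each $u<T$ and each of the $2^{nD}$ labelings of the times $u,\dots,u+D-1$, run the recursion on $\delta_u$ with $\rho$ replaced as the labels prescribe. The preactivations and outputs at these $D$ times are polynomials in $\theta$ of degree at most $2(T+D)$. Collect these preactivations, together with the differences between these outputs and the multiples of $\eps$ in $[-a-2\eps,a+2\eps]$. This gives $O(T)$ polynomials.

Their signs at $\theta$ determine a correct labeling for each $\delta_u$, one time step after another. They then place each entry of $Y$ in an interval of length $\eps$. By Warren's theorem in the form of \cite[Corollary 2.1]{GJ}, any $M\ge W$ polynomials of degree at most $\Delta$ in $W$ variables take at most $(8e\Delta M/W)^W$ sign vectors in $\{-,0,+\}^M$. In our case this is $T^{O(1)}$.
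\end{proof}

\begin{theorem}[Entropy lower bound]\label{thm:lower}
For $p\in\{2,\infty\}$, we have $s_p(\eps,\Omega)\ge(|\Omega|-o(1))\,\E(\eps)$.
\end{theorem}

\begin{proof}
We may assume $|\Omega|>0$. Fix $0<\delta<|\Omega|$ and put $s=s_p(\eps,\Omega)$. Impulses are admissible, so by Lemma \ref{lem:count} the arrays $(k[u+\tau,\tau])_{u<T,\,\tau<D}$ of the systems in $\V(\Omega)$ are covered by $2^{sT}T^{O(1)}$ cubes of side $3\eps$.

Take the constant $c$ from Lemma \ref{lem:gauss}, and independent copies $f_\tau$ of the random sequence provided there. Let $I=\{\tau<D:3\eps\le cae^{-b\tau}\}$. Set $k[u+\tau,\tau]=ae^{-b\tau}f_\tau[u]$ for $\tau\in I$, and $k[\cdot,\tau]=0$ otherwise. This is a random element of $\V(\Omega)$. Its array lies in any given cube of side $3\eps$ with probability at most
\begin{equation}\label{eq:prob}
\prod_{\tau\in I}\left(\frac{3\eps}{cae^{-b\tau}}\right)^{(|\Omega|-\delta)T}.
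\end{equation}
The probabilities of the covering cubes sum to at least one. Taking logarithms and letting $T\to\infty$ yields
\[
s\ge(|\Omega|-\delta)\sum_{\tau\in I}\log_2\frac{cae^{-b\tau}}{3\eps}=(|\Omega|-\delta)(1+o(1))\,\E(\eps).
\]
As $\delta$ was arbitrary, the claim follows.
\end{proof}

\section{Optimal Approximation Under Arbitrary Time Variation}\label{sec:full}

It is convenient to separate the affine part of a network from its nonlinear part. A \emph{circuit with $s$ gates} is a recursion
\[
\begin{pmatrix}y[t]\\ h[t]\end{pmatrix}
=\mathcal{A}(x[t],h[t-1])+B\,\rho\big(\mathcal{G}(x[t],h[t-1])\big),
\]
where $\mathcal{A}$ and $\mathcal{G}$ are affine and $\mathcal{G}$ has $s$ components. The initial state is arbitrary. We require the states to be bounded uniformly over $t$ and $\|x\|_\infty\le1$.

\begin{lemma}[Circuits are RNNs]\label{lem:convert}
On admissible inputs, a circuit with $s$ gates and $m$ state variables is realized by an RNN with $s+m+1$ neurons, at most $s$ of which are switching.
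\end{lemma}

\begin{proof}
Replacing $h[t]$ by $h[t]-h[-1]$ moves the initial state into the biases. Pass each of the $m+1$ arguments of $\mathcal{A}$ through one neuron by means of $v=\rho(v+M)-M$, where $M$ exceeds the bound on $|v|$. These neurons do not switch.
\end{proof}

Affine combinations and delays cost no gates. Gates act on \emph{available} signals, meaning affine functions of $x[t]$ and $h[t-1]$. The output of a gate can enter $y[t]$ at once, and it becomes available one step later. We specify all signals for all $t\in\Z$ and read off the initial state at $t=-1$. This is legitimate because $x[t]=0$ for $t<0$.

\begin{lemma}[Circuits can generate all bounded integer sequences]\label{lem:tape}
Every sequence $c:\Z\to\{0,\dots,2^\ell-1\}$ is the output of an input-free circuit with $\ell+1$ gates and $O(\ell)$ state variables.
\end{lemma}

\begin{proof}
Put $N=\ell+1$ and $u[t]=\sum_{j\ge0}2c[t+jN]\,2^{-N(j+1)}\in[0,1]$, so that
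\begin{equation}\label{eq:tape}
2^Nu[t]=2c[t]+u[t+N].
\end{equation}
The tent map $\Lambda(u)=2u-4\rho(u-\frac12)$ costs one gate. Its $N$-th iterate on $[0,1]$ is $\Lambda^N(u)=\operatorname{dist}(2^Nu,2\Z)$, and thus $\Lambda^N(u[t])=u[t+N]$. The registers $z_i[t]=\Lambda^i(u[t-i])$, $0\le i<N$, therefore satisfy $z_{i+1}[t]=\Lambda(z_i[t-1])$, with indices modulo $N$. By \eqref{eq:tape}, $c[t-N]$ is a linear combination of $z_0[t-N]$ and $z_0[t]$. Apply this construction to $c[\cdot+N]$.
\end{proof}

Since the lemma applies to every shift of $c$, such sequences can be generated any fixed number of steps before they are needed. We use this without further mention.

\begin{lemma}[Direct multiplication and periodic filters]\label{lem:direct}
(i) A bounded available signal can be multiplied exactly by a prescribed integer sequence of modulus at most $2^\ell$, $\ell\ge1$, using $O(\ell)$ gates and state variables.

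(ii) Consider a causal linear map of finite memory that commutes with the time shift by $P$. It can be applied exactly to $w$ bounded available signals using $wP$ gates, whatever the number of its outputs.
\end{lemma}

\begin{proof}
For $\beta\in\{0,1\}$ and $|v|\le M$, we have
\begin{equation}\label{eq:select}
\beta v=\rho\big(v+M(2\beta-1)\big)-M\beta .
\end{equation}
For (i), add $2^\ell$ to the sequence, generate each binary digit by Lemma \ref{lem:tape}, apply \eqref{eq:select} to each digit, and subtract $2^\ell v$ from the weighted sum. For (ii), a cyclic shift register provides the indicators $\ind{t\equiv l\bmod P}$ without gates. By \eqref{eq:select}, $wP$ gates produce the signals $v_j[t]\ind{t\equiv l\bmod P}$. Each output of the map is a sum of time-invariant filters applied to these signals.
\end{proof}

Direct multiplication spends separate gates on reading a bit and on using it. The next construction does both with the same gate. A small multiple of the input is added to the stored number and is reflected along with it. It is then removed exactly, before it can corrupt later digits. A checksum keeps the unread digits out of the output. We use the fact that the sums $\sum_{j=0}^{M-1}\pm2^j$ are exactly the odd integers of modulus less than $2^M$.

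\begin{lemma}[Multiplication with one gate per bit]\label{lem:ring}
Let $d$ be odd, $N=d^2+3d+1$, and $\tau\ge N$. Let $c[\cdot]$ be a sequence of odd integers with $|c[t]|<2^{d^2}$. There is a circuit with $N$ gates whose output is
\[
c[t]\,x[t-\tau]+\omega[t],
\]
where $\omega[t]$ is an integer that does not depend on $x$ and satisfies $|\omega[t]|\le2^{O(N)}$.
\end{lemma}

\begin{proof}
Split $\{0,\dots,N-1\}$ into consecutive blocks $I_0,\dots,I_{d-1}$ of length $d+1$ and a last block $I_d$ of length $2d+1$. Within each block, let the weights $\alpha_i$ run through $0,1,2,4,8,\dots$. Put $\Gamma=6\cdot3^N2^{d^2}$. Let $U_i=2^{dg}/\Gamma$ for $i\in I_g$ with $g<d$, and $U_i=0$ for $i\in I_d$.

Choose signs $\pi_i[t]\in\{\pm1\}$, equal to $+1$ at the first position of every block, such that
\begin{equation}\label{eq:signs}
\Gamma\sum_{i<N}\alpha_iU_i\pi_i[t]=c[t],\qquad\sum_{i<N}\alpha_i\pi_i[t]=0 .
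\end{equation}
The first equation is the signed binary expansion of $c[t]$ and fixes the signs in $I_0,\dots,I_{d-1}$. These blocks contribute $d$ odd numbers to the second sum. Their total is odd and has modulus less than $d2^d\le2^{2d}$, so the $2d$ free signs in $I_d$ can cancel it.

Extend the signs by $\pi_{i+N}[t]=\pi_i[t+N]$ and put $w_i[t]=\sum_{j\ge1}3^{-j}\pi_{i+j}[t]$. Then $\pi_{i+1}[t]w_i[t]\in[\frac16,\frac12]$, $w_{i+1}[t]=3w_i[t]-\pi_{i+1}[t]$, and $w_N[t]=w_0[t+N]$. For $0\le i<N$, define
\[
Z_i[t]=\pi_i[t]\big(w_i[t]+3^iU_i\,x[t-\tau]\big).
\]
Since $3^iU_i\le\frac16$, we get
\[
3|Z_i[t]|-1=\pi_{i+1}[t]\big(w_{i+1}[t]+3^{i+1}U_i\,x[t-\tau]\big).
\]
Now $U_{i+1}\neq U_i$ occurs only at the start of a block, where $\pi_{i+1}[t]=1$. Moreover, $U_{N-1}=0$ and $\pi_N[t]=1$. Consequently,
\begin{align*}
Z_{i+1}[t]&=3|Z_i[t]|-1+3^{i+1}(U_{i+1}-U_i)\,x[t-\tau],\qquad 0\le i\le N-2,\\
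Z_0[t+N]&=3|Z_{N-1}[t]|-1+U_0\,x[t+N-\tau].
\end{align*}
Let register $i$ hold $Z_i[t]$ at time $t-N+i$. These equations are then a time-invariant recursion for a ring of $N$ bounded registers. It is causal because $\tau\ge N$, and it uses $N$ gates because $|z|=2\rho(z)-z$.

At time $t$, we output $\Gamma\sum_{i<N}\alpha_i3^{-i}Z_i[t]$. By \eqref{eq:signs}, this equals $c[t]x[t-\tau]+\omega[t]$ with
\[
\omega[t]=\Gamma\sum_{i<N}\alpha_i\pi_i[t]\Big(3^{-N}w_N[t]+\sum_{i<j\le N}3^{-j}\pi_j[t]\Big).
\]
The term $w_N[t]$ drops out by the second equation in \eqref{eq:signs}. What remains is an integer of modulus at most $\Gamma N2^{2d}$.
\end{proof}

\begin{theorem}[One switching neuron per bit of metric entropy]\label{thm:full}
For $p\in\{2,\infty\}$,
\[
s_p(\eps,\T)=(1+o(1))\,\E(\eps),\qquad(1-o(1))\,\E(\eps)\le n_p(\eps,\T)\le(2+o(1))\,\E(\eps).
\]
Both upper bounds are attained by the same RNNs, and these realize linear systems exactly on admissible inputs.
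\end{theorem}

\begin{proof}
The lower bounds follow from Theorem \ref{thm:lower}. For the upper bounds, put $\eta=\eps/(2D)$ and choose odd integers $c_\tau[t]$ with $|k[t,\tau]-\eta c_\tau[t]|\le\eta$. Then $|c_\tau[t]|<2^{\ell_\tau+O(\log L)}$. By \eqref{eq:young}, it suffices to realize $\eta\sum_{\tau<D}c_\tau[t]x[t-\tau]$ exactly.

Take an odd $d=L^{1/3}+O(1)$ and $N=d^2+3d+1$. The delays $\tau<N$ are handled by Lemma \ref{lem:direct}(i) with $O(NL)$ gates and state variables. For $N\le\tau<D$, cut the signed binary expansion of $c_\tau[t]$ into $\ell_\tau/d^2+O(1)$ pieces of $d^2$ digits, and apply Lemma \ref{lem:ring} to each piece. Add the outputs, weighted by the appropriate powers of two. The offsets add up to a single integer sequence of modulus $2^{O(L)}$. We generate it by Lemma \ref{lem:tape} and subtract it. By \eqref{eq:bits}, the number of gates is
\[
\frac{N}{d^2}\sum_{\tau<D}\ell_\tau+O(NL)=\E(\eps)+O(L^{5/3}).
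\]
The rings have one register per gate. They can share one delay line for $x$ and one accumulating delay line of length $N$ for their outputs. The number of state variables is hence also $\E(\eps)+O(L^{5/3})$, and Lemma \ref{lem:convert} completes the proof.
\end{proof}

\begin{remark}
Only the initial state of the circuit, and hence only the biases of the RNN, depend on the system. The lower bound inspects finite time windows, and a kernel on such a window can be continued periodically. Theorem \ref{thm:full} therefore also holds for the real periodic kernels in $\V(\T)$, with unrestricted period. For these systems, allowing an error $\eps$ replaces the $DF+2D+F$ neurons of \cite{HGB} by a number that does not depend on $F$.
\end{remark}

\section{Peak Error and the Measure of the Doppler Support}\label{sec:peak}

For a proper subset $\Omega$, we first generate the kernel from few samples and then apply it to the input.

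\begin{lemma}[Generating Doppler-limited kernels]\label{lem:kernel}
Fix $\delta>0$. There is a $\kappa\in(0,\eps^3]$ such that, for every system in $\V(\Omega)$, an input-free circuit with at most $(|\Omega|+\delta)\E(\eps)+O(L\log L)$ gates generates integer sequences $c_\tau$, $\tau<D$, with
\[
|k[t,\tau]-\kappa c_\tau[t]|\le\frac{\eps}{4D},\qquad|c_\tau[t]|\le\eps^{-4}.
\]
The size of the circuit does not depend on the system.
\end{lemma}

\begin{proof}
Take $P,q,\phi_l$ from Lemma \ref{lem:sampling}, and let $C_1=1+\max_l\|\phi_l\|_1$ and $\eta=\eps/(8C_1D)$. Sample $k[\cdot,\tau]$ at the times $t$ with $(t+\tau)\bmod P<q$, and round the samples to multiples of $\eta$.

Divide the delays into groups $gP\le\tau<(g+1)P$. For each group that meets $[0,D)$, form $q$ integer streams. At time $t$, stream $j\in\{0,\dots,q-1\}$ carries the rounded sample, divided by $\eta$, of the unique delay in the group with $t+\tau\equiv j\bmod P$. By Lemma \ref{lem:tape} and \eqref{eq:bits}, the number of gates needed for all streams is
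\[
q\sum_{g<D/P}\big(\ell_{gP}+O(\log L)\big)=\frac qP\,\E(\eps)+O(L\log L).
\]

Round the coefficients $\phi_l[n]$ towards zero to multiples of $\eps^2$. Only those with $|n|=O(L^2)$ remain nonzero, and $\phi_l$ changes by $O(L^2\eps^2)$ in $\ell^1$. Apply \eqref{eq:sampling}, with $t_0\equiv-\tau\bmod P$, to the rounded coefficients and samples. The result is $\kappa c_\tau[t]$, with $\kappa=\eta\eps^2$ and $c_\tau[t]\in\Z$. Its error is at most $C_1\eta+O(L^2\eps^2)\le\eps/(4D)$, which also implies $|c_\tau[t]|\le\eps^{-4}$.

The map from the streams to the $c_\tau$ is linear and $P$-periodic, with finite memory and finite look-ahead. If the streams are generated early enough, Lemma \ref{lem:direct}(ii) implements it with $O(L)$ gates.
\end{proof}

Multiplying each $c_\tau[t]$ by $x[t-\tau]$ digit by digit would take on the order of $L^2$ further gates, whatever $\Omega$ is. We show that all these products together can be had for $o(L^2)$ gates. Several coefficients are packed into one long integer (Kronecker substitution), so that they share gates. This requires digitizing the input, which a continuous network cannot always do correctly. We therefore use several shifted quantizers and correct their failures with an error-correcting code.

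A \emph{feedforward network} is an acyclic arrangement of gates and affine maps. Its depth is the largest number of gates on a path. By inserting delays, a network of depth $\Delta$ becomes a circuit with the same gates that accepts a new argument in each time step and makes the result available $\Delta$ steps later.

\begin{lemma}[Matrix--vector products with few gates per bit]\label{lem:mult}
For every $\delta\in(0,1)$, there are integers $R,r\ge1$ with the following property. For all sufficiently large $\ell$, some feedforward network with at most $\delta Rr\ell$ gates and depth at most $\delta\ell$ maps every pair
\[
K\in\Z^{R\times r}\text{ with }|K_{ij}|\le2^\ell,\qquad x\in[-1,1]^r,
\]
to a vector that differs from $Kx$ by at most $1$ in each entry.
\end{lemma}

\begin{proof}
In this proof, asymptotics refer to $\ell\to\infty$. As $Kx=2K\frac{x+\mathbf 1}{2}-K\mathbf 1$, it suffices to achieve error $O(2^{-\ell})$ for $x\in[0,1]^r$. Put $v=\lceil8/\delta\rceil$ and $R=Mr$, with $M$ and $r$ to be chosen. Split $K$ into square blocks $K^{(0)},\dots,K^{(M-1)}$. Take the integer matrix $G$ and the decoder $\Psi$ from Lemma \ref{lem:decode}. The packed numbers
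\[
W_{ij}=\sum_{\mu<M}2^{4\ell\mu}\,(GK^{(\mu)})_{ij},\qquad0\le i<3r,\quad0\le j<r,
\]
are linear in $K$ and cost no gates.

Let $z_{ij}=2^{2\ell}x_j+i/(3r)$ and $X_{ij}=\lfloor z_{ij}\rfloor$. Call $i$ \emph{good} if the fractional part of $z_{ij}$ is at most $1-1/(3r)$ for every $j$. For each $j$, this inequality fails for at most one $i$. Hence at most $r$ indices are not good.

For every $i$, the network carries out three steps. They are exact if $i$ is good, and return some real numbers otherwise.
\begin{enumerate}
\item Extract the $2\ell+1$ binary digits of each $X_{ij}$ by Lemma \ref{lem:digits}, $v$ digits per layer.
\item Using \eqref{eq:select} once for each digit, compute
\[
\sum_jW_{ij}X_{ij}=\sum_{\mu<M}2^{4\ell\mu}\,Y_i^{(\mu)},\qquad Y_i^{(\mu)}:=\sum_j(GK^{(\mu)})_{ij}X_{ij}.
\]
\item Add $\sum_{\mu<M}2^{4\ell\mu+4\ell-1}$ and extract the $4\ell M$ binary digits of the result, $Mv$ digits per layer. The $Y_i^{(\mu)}$ are integers of modulus $O(2^{3\ell})<2^{4\ell-1}$, so each is an affine function of these digits.
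\end{enumerate}
Since $|2^{-2\ell}X_{ij}-x_j|\le2^{-2\ell}$, we have $2^{-2\ell}Y_i^{(\mu)}=(GK^{(\mu)}x)_i+O(2^{-\ell})$. For each $\mu$, the $3r$ computed values, scaled by $2^{-2\ell}$, thus form a vector $GK^{(\mu)}x+\zeta+O(2^{-\ell})$, where $\zeta$ has at most $r$ nonzero entries. The decoder $\Psi$ is globally Lipschitz and independent of $\ell$, so it returns $K^{(\mu)}x+O(2^{-\ell})$.

The depth is $6\ell/v+O(1)\le\delta\ell$. The three steps use at most $18\cdot2^vr^2\ell$, $9r^2\ell$, and $24\cdot2^{Mv}Mr\ell$ gates, respectively, and the decoders use $O(1)$. Divided by $Rr\ell=Mr^2\ell$, the total is at most
\[
\frac{27\cdot2^v}{M}+\frac{24\cdot2^{Mv}}{r}+o(1).
\]
Choose first $M$ and then $r$ so that each fraction is at most $\delta/3$.
\end{proof}

\begin{theorem}[Measure governs the peak error]\label{thm:peak}
We have $s_\infty(\eps,\Omega)=(|\Omega|+o(1))\,\E(\eps)$.
\end{theorem}

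\begin{proof}
In view of Theorem \ref{thm:lower}, only the upper bound remains. Fix $\delta\in(0,1)$ and generate the $c_\tau$ by Lemma \ref{lem:kernel}. Put $\ell=\lceil\log_2\eps^{-4}\rceil$ and $\tau_0=\lceil\delta\ell\rceil$. For $\tau<\tau_0$, form the products $c_\tau[t]x[t-\tau]$ by Lemma \ref{lem:direct}(i), at a total cost of $O(\delta L^2)$ gates.

Cover $[\tau_0,D)$ by consecutive bands of $Rr$ delays, setting $c_\tau=0$ for $\tau\ge D$. Give each band one copy of the network in Lemma \ref{lem:mult}. At time $t$, the copy for the band starting at $\tau_1$ receives
\[
x_j=x[t-j],\qquad K_{ij}=c_{\tau_1+ri+j}[t+\tau_1+ri],\qquad0\le i<R,\quad0\le j<r .
\]
Its $i$-th output is available by time $t+\tau_0$. We multiply it by $\kappa$ and add it to the system output at time $u=t+\tau_1+ri$. Up to an error $\kappa$, this contributes the terms $\kappa c_\tau[u]x[u-\tau]$ with $\tau=\tau_1+ri+j$, $0\le j<r$. Every delay of the band thus occurs exactly once in every output sample.

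The error from truncation, kernel generation, and multiplication is at most $\eps/2+\eps/4+\kappa(D+Rr)\le\eps$. The bands use at most $\delta\ell(D+Rr)=O(\delta L^2)$ gates. All signals are bounded, and the size of the circuit does not depend on the system. Lemma \ref{lem:convert} gives $s_\infty(\eps,\Omega)\le|\Omega|\,\E(\eps)+O(\delta L^2)$, and $\delta$ was arbitrary.
\end{proof}

For fixed $\delta$, all delay lines in this construction have length $O(L^2)$, so the total number of neurons is polynomial in $L$.

\begin{remark}[Metric entropy per unit time]
Let $N_T$ be the $\eps$-covering number under $d_p$ of $\V(\Omega)$ restricted to the times $0\le t<T$. For both values of $p$, the lower and upper limits of $T^{-1}\log_2N_T$ as $T\to\infty$ are $(|\Omega|+o(1))\E(\eps)$. The lower bound follows from \eqref{eq:prob}. For the upper bound, apply Lemma \ref{lem:kernel} with $\eps/2$. By \eqref{eq:young}, $T+O(L^2)$ values of each stream then determine the restricted system to within $\eps/2$.
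\end{remark}

\section{Energy Error and the Capacity of the Doppler Support}\label{sec:energy}

The network of Section \ref{sec:peak} digitizes its input at a fixed resolution. In the energy norm, an input can spread over many weak pulses whose amplitudes the network cannot anticipate. This forces a constraint on every short time window.

Fix a window length $B$. Let $K_u$ be the lower triangular matrix with entries $k[u+i,i-j]$, $0\le j\le i<B$. It describes $\sys$ on the window $[u,u+B)$.

\begin{lemma}[Responses to weak pulses]\label{lem:weak}
Suppose that $d_2(\sys,\rnn)\le\eps$ for an RNN with $s$ switching neurons. Then the limit points of $K_u$ as $u\to\infty$ are covered by $3^{sB}$ cubes of side $10\eps$.
\end{lemma}

\begin{proof}
Delete the biases of $\rnn$, and replace each non-switching neuron by its action, identity or zero. Given a label $\sigma\in\{+,-,0\}^{sB}$, replace each switching neuron at each of $B$ times by the identity, zero, or $\rho$, respectively. The resulting $B$-step recursion, started at zero, is positively homogeneous. Let column $j$ of the matrix $Y_\sigma$ be its response to $\delta_j$.

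Let $x$ be supported before time $u$, and compare the inputs $x$ and $x+\alpha\delta_{u+j}$. Here $\alpha>0$, $0\le j<B$, and both inputs are admissible. Within the window, every preactivation changes by some $\Delta$ with $|\Delta|\le C\alpha$, where $C\ge1$ depends only on $\rnn$ and $B$. If $v$ is the preactivation under $x$, then $\rho(v+\Delta)-\rho(v)$ equals $\Delta$ for $v\ge C\alpha$ and $0$ for $v\le-C\alpha$. In all cases it is within $|v|$ of $\rho(\Delta)$.

Let $0<\mu<1$. For the $sB+1$ amplitudes $\alpha=\frac12(\mu/C)^i$, $0\le i\le sB$, the intervals $(\mu\alpha,C\alpha)$ are disjoint. One of them therefore contains none of the $sB$ values $|v|$ of the switching neurons in the window. For this $\alpha$, the differences between the two runs obey the recursion of some label $\sigma$, up to an error of at most $\mu\alpha$ per neuron and time step. Neither $\alpha$ nor $\sigma$ depends on $j$. Fix $\mu$ small enough in terms of $\rnn,B,\eps$. By Lipschitz continuity, the output difference is then entrywise within $\eps\alpha$ of column $j$ of $\alpha Y_\sigma$.

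Suppose that some limit point differs from every $Y_\sigma$ by more than $5\eps$ in some entry. The same then holds for $K_u$ on infinitely many disjoint windows. We build an input by visiting these windows in order. In each, take $\alpha$ and $\sigma$ as above, and choose a column $j$ in which $K_u-Y_\sigma$ has an entry of modulus greater than $5\eps$. At the corresponding time, the errors $\sys x-\rnn x$ with and without the pulse $\alpha\delta_{u+j}$ differ by more than $4\eps\alpha$. One of the two has modulus greater than $2\eps\alpha$, and we keep that alternative. By causality, later choices do not affect it.

The amplitudes are bounded below, so $\sum\alpha^2$ eventually exceeds $\frac12$. Stop when it first does. Then $\sum\alpha^2\le\frac34$, so all inputs considered were admissible. But $\|\sys x-\rnn x\|_2^2>4\eps^2\sum\alpha^2>\eps^2$, a contradiction.
\end{proof}

We need the following facts from \cite[Sections 3.2 and 5.5]{Ransford}. A countable union of compact sets of capacity zero has capacity zero. On a compact set $E\subset\mathbb{C}$, every monic polynomial of degree $J$ has supremum norm at least $(\capa E)^J$. Fekete points $z_1,\dots,z_J\in E$ are points that maximize $\prod_{i<j}|z_i-z_j|$. If $E$ is infinite, they satisfy $\sup_{z\in E}\prod_j|z-z_j|^{1/J}\to\capa E$ as $J\to\infty$.

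\begin{theorem}[Capacity governs the energy error]\label{thm:energy}
(i) If $\capa\Omega>0$, there is a $c>0$ such that $c\,\E(\eps)\le s_2(\eps,\Omega)\le(1+o(1))\E(\eps)$.

(ii) If $\capa\Omega=0$, then $s_2(\eps,\Omega)=o(\E(\eps))$.
\end{theorem}

\begin{proof}
(i) The upper bound follows from Theorem \ref{thm:full}. For the lower bound, we exhibit a system whose matrices $K_u$ have many limit points. By symmetry and the fact on countable unions, $\Omega\cap(0,\frac12)$ contains a compact set $\Omega'$ of positive capacity. After removing countably many points, we may assume that $\Omega'$ is perfect.

Fekete points of $\ee(\Omega')$ satisfy
\[
\prod_{i\ne j}|z_j-z_i|=\max_{z\in\ee(\Omega')}\prod_{i\ne j}|z-z_i|\ge(\capa\Omega')^{J-1}.
\]
Moreover, $|z_j-\overline{z_i}|$ is bounded below by a positive constant. Hence there is an $A>0$, independent of $J$, such that the Lagrange polynomials of the $2J$ nodes $z_j,\overline{z_j}$ have coefficient $\ell^1$-norm less than $e^{AJ}$. This strict bound survives small perturbations of the $z_j$.

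Put $J=\lfloor L/(4A)\rfloor$, $D'=\lfloor L/(4b)\rfloor$, and $B=D'+2J$. Every neighborhood of a point of $\Omega'$ contains uncountably many points of $\Omega'$. We can therefore choose frequencies $\nu_{j\tau}\in\Omega'$, for $1\le j\le J$ and $0\le\tau<D'$, with two properties. Together with $1$, they are linearly independent over $\mathbb{Q}$. For each $\tau$, the nodes $\ee(\pm\nu_{j\tau})$ satisfy the bound above. Define a system in $\V(\Omega)$ by
\[
k[t,\tau]=\frac aJe^{-b\tau}\sum_{j=1}^J\cos(2\pi\nu_{j\tau}t)\quad\text{for }\tau<D',
\]
and $k[t,\tau]=0$ otherwise. By Kronecker's theorem, for every array of phases $\vartheta_{j\tau}\in\T$, the matrices $K_u$ have a limit point whose entry in row $D'+l$ and column $D'+l-\tau$ is
\[
\frac aJe^{-b\tau}\sum_{j=1}^J\cos\big(2\pi(\nu_{j\tau}l+\vartheta_{j\tau})\big),\qquad0\le l<2J,\quad0\le\tau<D'.
\]
Summing these entries over $l$ against the coefficients of the Lagrange polynomial of $\ee(\nu_{j\tau})$ gives $\frac a{2J}e^{-b\tau}\ee(\vartheta_{j\tau})$. If two such limit points lie in one cube of side $10\eps$, their phases thus satisfy
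\[
|\ee(\vartheta_{j\tau})-\ee(\vartheta'_{j\tau})|\le\frac{20J}{a}e^{bD'+AJ}\eps=O(L\eps^{1/2}).
\]
Restrict the phases to multiples of $1/\lceil\eps^{-1/4}\rceil$. Then no cube contains the limit points of two distinct arrays. Lemma \ref{lem:weak} gives $3^{sB}\ge\eps^{-JD'/4}$, and therefore $s\ge JD'L/(4B\log3)$. This is at least a positive constant times $L^2$.

(ii) Fix $\delta\in(0,1)$, and put $P=\lceil\delta L\rceil$ and $\lambda=e^{-4/\delta^2}$. We first show that few values of the kernel predict it over a block of length $P$.

Since $\capa\Omega=0$, there is a nonconstant monic polynomial $q$ with zeros on the unit circle and $|q|<\lambda^{\deg q}$ on $\ee(\Omega)$. Multiplying by $\overline{q(\overline z)}$, we may assume that $q$ has real coefficients. Let $\chi$ be smooth, equal to $1$ near $\Omega$, and supported where $|q(\ee(\nu))|<\lambda^{\deg q}$. Let $Q$ be a power of $q$ of degree $J=\delta^2L+O(1)$.

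The function $\chi(\nu)Q(\ee(\nu))$ has $C^1$-norm $O(J\lambda^J)=O(L\eps^4)$, so the $\ell^1$-norm of its Fourier coefficients obeys the same bound. It agrees with $Q(\ee(\nu))$ near $\Omega$. Writing $Q(z)=\sum_jQ_jz^j$, we conclude that
\[
\sum_jQ_j\,k[t+j,\tau]=O(L\eps^4)\quad\text{uniformly in }t\text{ and }\tau.
\]
For $0\le l<P$, divide with remainder to get $z^l=H_l(z)Q(z)+\sum_{j<J}\phi_{lj}z^j$. The coefficients of $H_l$ are the complete homogeneous symmetric polynomials of degrees $0,\dots,l-J$ in the zeros of $Q$. Their moduli sum to at most $\binom lJ\le2^P$. It follows that $\sum_j|\phi_{lj}|\le1+2^{P+J}\le\eps^{-3/2}$ and
\begin{equation}\label{eq:predict}
\Big|k[t_0+l,\tau]-\sum_{j<J}\phi_{lj}\,k[t_0+j,\tau]\Big|\le\eps^2 .
\end{equation}

We now build the circuit. The delays $\tau<3P$ are quantized with step $\eps^2$ and handled by Lemma \ref{lem:direct}(i) with $O(\delta L^2)$ gates. For the other delays, at the times $t_0+l$ with $t_0\in P\Z$ and $0\le l<P$, we compute
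\begin{equation}\label{eq:block}
\sum_{j<J}\phi_{lj}\sum_{3P\le\tau<D}k[t_0+j,\tau]\,x[t_0+l-\tau].
\end{equation}
This involves only inputs at times in $(t_0-D,t_0-2P)$. For each $j$, the inner sum is a convolution. Through a discrete Fourier transform of length $D+P$, its $P$ values are fixed linear combinations of $4(D+P)$ real products $\gamma\xi$. Here $\gamma$ depends only on the kernel, and $\xi$ is a fixed linear form in those inputs.

The $\gamma$ and the transform coefficients are bounded by a polynomial in $L$. Round each $\gamma$ to a multiple of $\eps^4$. This changes each coefficient of the linear form \eqref{eq:block} by at most $\eps^2$, and involves only delays below $D+P$.

There are $4J(D+P)$ products per block. Distribute them over $w=\lceil4J(D+P)/P\rceil=O(\delta L)$ multipliers from Lemma \ref{lem:direct}(i), each forming one product per time step during $[t_0-P-2,t_0-2)$. Each multiplier has $O(L)$ gates, with a constant independent of $\delta$. The maps from $x$ to the multipliers and from the multipliers to the output are causal, linear, and $P$-periodic. By Lemma \ref{lem:direct}(ii), they cost $(w+1)P$ gates.

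The circuit has $O(\delta L^2)$ gates in total, its size does not depend on the system, and it realizes a linear system exactly. By \eqref{eq:young} and \eqref{eq:predict}, its error is at most $\eps/2+O(L\eps^2)\le\eps$. As $\delta$ was arbitrary, Lemma \ref{lem:convert} gives the claim.
\end{proof}

\begin{remark}
The middle-thirds Cantor set $\Omega\subset\T$ is symmetric, has measure zero, and has positive capacity. For this set, $s_\infty(\eps,\Omega)=o(\E(\eps))$, whereas $s_2(\eps,\Omega)$ has the order of $\E(\eps)$.

Moreover, the optimal RNNs for $p=\infty$ cannot all realize linear systems, although their targets are linear. If $\rnn$ is linear on admissible inputs and $d_\infty(\sys,\rnn)\le\eps$, its error on $\alpha\delta_u$ is at most $\eps\alpha$. The first three paragraphs of the proof of Lemma \ref{lem:weak}, with $x=0$, then place every $K_u$ within $2\eps$ of some $Y_\sigma$. The lower bound of Theorem \ref{thm:energy}(i) hence applies to such RNNs as well.
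\end{remark}

\section{Conclusion}

The metric entropy that counts the bits of an RNN for a time-invariant system also counts the switching neurons of an RNN for a time-varying one. Restricting the Doppler shifts reduces this number in proportion to Lebesgue measure in the peak norm. In the energy norm, it reduces the order of growth only for sets of capacity zero.

Two constants remain undetermined. We have located $n_p(\eps,\T)/\E(\eps)$ only between $1$ and $2$, asymptotically. For general $\Omega$ of positive capacity, we have determined only the order of $s_2(\eps,\Omega)$. We also note that the constructions rely on exact arithmetic, and that the constants in Lemma \ref{lem:mult} are very large, so Theorem \ref{thm:peak} is an asymptotic statement only.

\appendix

\section{Properties of Band-Limited Sequences}\label{app:band}

\begin{lemma}\label{lem:gauss}
Let $0<\delta<|\Omega|$. There is a $c>0$ such that, for every $T\ge1$, some random real sequence $f$ with spectrum in $\Omega$ and $\|f\|_\infty\le1$ has the following property. The vector $(f[0],\dots,f[T-1])$ lies in any given cube of side $\eta\le c$ with probability at most $(\eta/c)^{(|\Omega|-\delta)T}$.
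\end{lemma}

\begin{proof}
In real $\ell^2(\Z)$, let $\Pi$ be the orthogonal projection onto the sequences whose Fourier transform vanishes off $\Omega$. Let $P_T$ be the projection onto the coordinates $0,\dots,T-1$. The operator $\Pi P_T\Pi$ has rank at most $T$, eigenvalues in $[0,1]$, and trace $|\Omega|T$. The eigenvectors with eigenvalue at least $\delta$ therefore span a space $V$ of dimension $d\ge(|\Omega|-\delta)T$.

Let $g$ be a standard Gaussian vector in $V$. The variances $\sigma_t^2$ of the $g[t]$ are at most $1$ and sum to $d$. \v Sid\'ak's inequality \cite{Sidak} states that centered jointly Gaussian variables satisfy $\Pr(|g[t]|\le2\text{ for all }t)\ge\prod_t\Pr(|g[t]|\le2)$. With Chebyshev's inequality, this gives
\[
\Pr(\|g\|_\infty\le2)\ge\prod_t(1-\sigma_t^2/4)\ge e^{-d}.
\]
Let $f$ be $g/2$, conditioned on this event.

The set of $v\in V$ for which $P_Tv/2$ lies in a given cube of side $\eta$ has Euclidean diameter at most $R=2\eta\sqrt{T/\delta}$. Its Gaussian measure is at most $(R^2/2)^{d/2}/\Gamma(d/2+1)\le(eR^2/d)^{d/2}$. The probability in question is thus at most $(\eta/c)^d$, with $c=\frac12e^{-3/2}\sqrt{\delta(|\Omega|-\delta)}$.
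\end{proof}

\begin{lemma}[Multicoset sampling]\label{lem:sampling}
For every $\delta>0$, there are integers $1\le q\le P$ with $q/P\le|\Omega|+\delta$, constants $C,c>0$, and real coefficients with $|\phi_l[n]|\le Ce^{-c\sqrt{|n|}}$ such that every bounded real $f$ with spectrum in $\Omega$ satisfies
\begin{equation}\label{eq:sampling}
f[t_0+l]=\sum_{n\in\Z:\;n\bmod P<q}\phi_l[n]\,f[t_0+n],\qquad t_0\in\Z,\quad0\le l<P.
\end{equation}
\end{lemma}

\begin{proof}
If $|\Omega|+\delta\ge1$, take $q=P=1$. Otherwise, let $U$ be a finite union of closed arcs that contains $\Omega$ in its interior and has $|U|<|\Omega|+\delta$. For large $P$, every equation $P\nu=\omega$ in $\T$ has at most $q:=\lfloor(|\Omega|+\delta)P\rfloor$ solutions in $U$.

Given $\omega_0$, choose $q$ distinct solutions of $P\nu=\omega_0$, including all those in $U$. As $U$ is closed, their continuations $\nu_i(\omega)$ include all solutions in $U$ for $\omega$ near $\omega_0$. For each $l$, the Vandermonde system
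\[
\sum_{j<q}\psi_j(\omega)\,\ee(j\nu_i(\omega))=\ee(l\nu_i(\omega)),\qquad i=1,\dots,q,
\]
has a real-analytic solution near $\omega_0$. Patch these local solutions with a finite partition of unity of Gevrey class $2$. We obtain $\ee(l\nu)=\sum_{j<q}\psi_j(P\nu)\ee(j\nu)$ on $U$.

The right-hand side is of Gevrey class $2$, so its Fourier coefficients decay as stated. They vanish unless $n\bmod P<q$. The difference of the two sides vanishes near $\Omega$ and therefore annihilates $f$. Taking real parts gives \eqref{eq:sampling}.
\end{proof}

\section{Two Feedforward Networks}\label{app:nets}

\begin{lemma}[Digit extraction, cf.\ \cite{BHLM}]\label{lem:digits}
Let $N,v\ge1$ be integers and $0<\gamma<1$. Some feedforward network of depth $\lceil N/v\rceil$ with at most $2^{v+1}\lceil N/v\rceil$ gates outputs the binary digits of $\lfloor z\rfloor$ for every $z\in[0,2^N)$ whose fractional part is at most $1-\gamma$.
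\end{lemma}

\begin{proof}
For such $z$ and every integer $j$, we have $\ind{z\ge j}=\big(\rho(z-j+\gamma)-\rho(z-j)\big)/\gamma$. The leading $\min\{v,N\}$ digits are linear combinations of at most $2^v-1$ of these indicators. Subtract their contribution from $z$, which leaves the fractional part unchanged, and repeat.
\end{proof}

\begin{lemma}[Error correction]\label{lem:decode}
Let $G_{ij}=(i+1)^j$ for $0\le i<3r$ and $0\le j<r$. There is a feedforward network $\Psi:\R^{3r}\to\R^r$ such that $\Psi(Gy+\zeta)=y$ for all $y\in\R^r$ and all $\zeta$ with at most $r$ nonzero entries.
\end{lemma}

\begin{proof}
A subscript $I$ denotes restriction to the rows in $I$. Any $r$ rows of $G$ are linearly independent, so there is a $C$ with $\|w\|_\infty\le C\|G_Iw\|_1$ whenever $|I|=r$. For $|I|=2r$, let $y_I(v)$ be the least-squares solution of $G_Iy=v_I$, which is linear in $v$. Put $\Delta_I(v)=\|v_I-G_Iy_I(v)\|_1$ and define, coordinatewise,
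\[
\Psi(v)=\min_{|I|=2r}\big(y_I(v)+C\Delta_I(v)\mathbf 1\big).
\]
Minima and absolute values can be built from gates, so $\Psi$ is a feedforward network.

Let $v=Gy+\zeta$. Every $I$ contains $r$ rows on which $\zeta$ vanishes, so $\|y_I(v)-y\|_\infty\le C\Delta_I(v)$. Every term in the minimum is therefore at least $y$. A set $I$ on which $\zeta$ vanishes entirely gives equality.
\end{proof}

\end{document}
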